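# A Sharp Condition on the Weights for Weak Convergence of Projection Gradient Methods for the Multiple-Sets Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Hu, Yu and Zhuang (J Optim Theory Appl 183:520–534, 2019) proved weak convergence of a family of projection gradient methods for the consistent multiple-sets split feasibility problem. They assumed that the set control is intermittent and that the nonzero weights exceed a positive constant. Keeping the intermittent control, we determine exactly when this constant can be replaced by a nonincreasing sequence $\{\delta_n\}$. For bounded step sizes, weak convergence holds for all consistent problems and all admissible parameters if and only if $\inf_n\delta_n\log^2(n+2)>0$. For the untruncated self-adaptive step size, it holds if and only if $\inf_n\delta_n>0$. The counterexamples use 19 and 7 sets, respectively, in a separable Hilbert space, and the second uses the step-size parameter $\rho_n\equiv3$. In particular, the divergent-sum condition of Aharoni and Censor, which suffices in finite dimensions, does not ensure even weak convergence in Hilbert spaces. We also treat growing control windows and, under a Slater-type condition, relaxed projection gradient methods.

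**Keywords** Multiple-sets split feasibility problem · Projection gradient methods · Vanishing weights · Weak convergence

**Mathematics Subject Classification** 90C25 · 47J25 · 47H09

## 1 Introduction

The multiple-sets split feasibility problem (MSSFP) of Censor et al. [1] asks for a common point of finitely many closed convex sets whose image under a linear operator lies in finitely many further sets. Xu [2] studied it in Hilbert spaces. Wen et al. [3] proposed cyclic and simultaneous methods based on the self-adaptive step size of López et al. [4]. Wang et al. [5] placed these methods in one family, in which a gradient step is followed by an average of projections with variable weights $\omega_i^n$. They proved weak convergence when every set is used in every $q$ consecutive iterations and the nonzero weights exceed a constant $\delta>0$. They also showed that the simultaneous method can fail if a weight is allowed to be zero. This leaves the question of how fast the weights may tend to zero.

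For convex feasibility problems in finite dimensions, the answer is classical. Aharoni and Censor [6] proved that $\sum_n\omega_i^n=\infty$ for each $i$ is enough. In Hilbert spaces, the weak convergence theorems for general convex sets that are known to us keep the active weights away from zero or impose additional assumptions on the sets; see [7,8]. Under a divergent-sum condition, Bauschke and Borwein [7, Theorem 3.20] obtained one feasible weak cluster point, but not weak convergence. A related difficulty arises for unrestricted products of projections [9–11]. The counterexample of Hundal [12] and its descendants [13,14] concern strong convergence, and the sequences in them do converge weakly.

In the present paper, we locate the threshold. Suppose that the control is $q$-intermittent and that the nonzero weights at iteration $n$ are at least $\delta_n$, where $\{\delta_n\}\subseteq\,]0,1/19]$ is nonincreasing.

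- For bounded step sizes, weak convergence holds for every consistent problem and every admissible choice of parameters if and only if
$$\inf_n\ \delta_n\log^2(n+2)>0 .$$
- For the untruncated step size of [5], it holds if and only if $\inf_n\delta_n>0$. The necessity is proved with the admissible choice $\rho_n\equiv3$.

Thus the hypothesis of [5] is optimal for the algorithm considered there, while truncating the step size permits precisely a squared logarithm. The first criterion extends to nondecreasing window lengths $q_n$ with $\sup_nq_n\delta_n<\infty$, with $\delta_n/q_n$ in place of $\delta_n$.

The convergence proof uses the moving reference points that Zamani and Glineur [15] introduced for the subgradient method; see [16] for their use with random projections. The counterexamples rest on an inequality which shows that the iterates follow a prescribed path. It is a discrete relative of the Brezis–Ekeland principle [17]. The idea of steering iterates along a curve by two nearly touching sets is due to Hundal [12].

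Section 2 contains preliminary results. Weak convergence is proved in Sect. 3 for projection gradient methods and in Sect. 4 for their relaxed versions. Section 5 establishes the necessity of the conditions, and Sect. 6 concludes.

## 2 Notations and Preliminary Results

All Hilbert spaces are real, $\mathbb N:=\{0,1,\dots\}$, and $\rightharpoonup$ denotes weak convergence. For a nonempty closed convex set $C$, we write $d_C$ for the distance function and $\mathbb P_C$ for the projection.

Let $A:\mathbb H_1\to\mathbb H_2$ be bounded and linear, and let $C_i\subseteq\mathbb H_1$ and $Q_j\subseteq\mathbb H_2$ be closed and convex. The MSSFP is to find
$$x^*\in\bigcap_{i=1}^tC_i\quad\text{with}\quad Ax^*\in\bigcap_{j=1}^rQ_j. \tag{1}$$
Its solution set $S$ is always assumed to be nonempty. Put $I:=\{1,\dots,t\}$. For fixed $\beta_j>0$, the proximity function and its gradient are
$$p(x):=\frac12\sum_{j=1}^r\beta_jd^2_{Q_j}(Ax),\qquad \nabla p(x)=\sum_{j=1}^r\beta_jA^*\big(Ax-\mathbb P_{Q_j}(Ax)\big).$$
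Fix $L>0$ with $L\ge\|A\|^2\sum_j\beta_j$. The function $\varphi:=\sqrt{2p}$ is convex and $\sqrt L$-Lipschitz, and $\|\nabla p\|\le\sqrt L\,\varphi$. Hence the residual
$$F:=\max\{\varphi,d_{C_1},\dots,d_{C_t}\}$$
is convex and Lipschitz, and it vanishes exactly on $S$.

**Lemma 2.1** *Let $C\subseteq\mathbb H$ be nonempty, closed and convex. For all $x,z\in\mathbb H$:*

(i) $\langle x-\mathbb P_Cx,x-z\rangle\ge d_C^2(x)-d_C(x)d_C(z)$;

(ii) $\|\mathbb P_Cx-z\|^2\le\|x-z\|^2-d_C^2(x)+2d_C(x)d_C(z)$.

**Proof** Write $x-z=(x-\mathbb P_Cx)+(\mathbb P_Cx-\mathbb P_Cz)+(\mathbb P_Cz-z)$. The middle term has a nonnegative inner product with $x-\mathbb P_Cx$, which gives (i). Expanding $\|(x-z)-(x-\mathbb P_Cx)\|^2$ then gives (ii). $\square$

**Lemma 2.2** ([18, Theorem 5.5]) *Suppose that $\{\|x_n-z\|\}$ is nonincreasing for each $z\in S$ and that all weak sequential cluster points of $\{x_n\}$ lie in $S$. Then $\{x_n\}$ converges weakly to a point of $S$.*

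The next lemma is the source of the logarithm.

**Lemma 2.3** *Let $X_0,\dots,X_M\in\mathbb H_1$ with $M\ge1$, let $\varepsilon_1,\dots,\varepsilon_M\ge0$, and let $a,b\ge1$. Suppose that, for $k=1,\dots,M$ and all $y\in\mathbb H_1$,*
$$\|X_k-y\|^2\le\|X_{k-1}-y\|^2-\varepsilon_k^2+2a\varepsilon_kF(y),\qquad F(X_k)\le b\varepsilon_k. \tag{2}$$
*Let $z\in S$. Then there are $\bar x\in\mathbb H_1$ and $0<\mu\le M^{-1/(16ab)}$ such that*
$$(1-\mu)\|X_M-\bar x\|^2+(1-\mu)^2F^2(\bar x)\le\|X_0-z\|^2-\|X_M-z\|^2. \tag{3}$$

**Proof** Put $D:=ab$, $\theta_k:=8D^2(M-k+1)$ and $\tau_k:=D/\theta_k$. Starting from $z_0:=z$ and $s_0:=0$, define
$$z_k:=\frac{z_{k-1}+\tau_kX_k}{1+\tau_k},\qquad s_k:=\frac{s_{k-1}+\tau_k\varepsilon_k}{1+\tau_k}.$$
By convexity, $F(z_k)\le bs_k$. Let $V_k:=\|X_k-z_k\|^2+\theta_ks_k^2$. Using (2) with $y=z_{k-1}$, and then $D\tau_k\le1/2$, we obtain
$$\begin{aligned}(1+\tau_k)^2V_k&=\|X_k-z_{k-1}\|^2+\theta_k(s_{k-1}+\tau_k\varepsilon_k)^2\\&\le V_{k-1}-(1-D\tau_k)\varepsilon_k^2+4D\varepsilon_ks_{k-1}-8D^2s_{k-1}^2\\&\le V_{k-1}-\tfrac12(\varepsilon_k-4Ds_{k-1})^2 .\end{aligned}$$
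Therefore $V_M\le\mu^2\|X_0-z\|^2$, where $\mu:=\prod_{k=1}^M(1+\tau_k)^{-1}$. Since $\log(1+\tau_k)\ge\tau_k/2$, we have $\mu\le M^{-1/(16D)}$.

There are convex coefficients $\pi_k$ such that $z_M=\mu z+(1-\mu)\bar x$ with $\bar x:=\sum_k\pi_kX_k$, and $s_M=(1-\mu)\sum_k\pi_k\varepsilon_k$. As $\theta_M\ge b^2$, it follows that $\theta_Ms_M^2\ge(1-\mu)^2F^2(\bar x)$. Moreover,
$$\|X_M-z_M\|^2=\mu\|X_M-z\|^2+(1-\mu)\|X_M-\bar x\|^2-\mu(1-\mu)\|\bar x-z\|^2,$$
and $\|\bar x-z\|\le\|X_0-z\|$ by (2) with $y=z$. Inserting these relations into the bound for $V_M$ gives (3), even with a factor $\mu$ on the right. $\square$

## 3 Projection Gradient Methods with Vanishing Weights

We use the convention $0/0:=0$.

**Algorithm 3.1**

Step 0 Choose $x_0\in\mathbb H_1$, $0<\underline\rho<\bar\rho<4$, $\bar\lambda\in\,]0,+\infty]$ and a nonincreasing sequence $\{\delta_n\}\subseteq\,]0,1]$. Set $n:=0$.

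Step 1 Choose $\rho_n\in[\underline\rho,\bar\rho]$ and set
$$\lambda_n:=\min\Big\{\bar\lambda,\ \frac{\rho_np(x_n)}{\|\nabla p(x_n)\|^2}\Big\},\qquad u_n:=x_n-\lambda_n\nabla p(x_n).$$

Step 2 Choose weights $\omega_i^n\ge0$ such that
$$\sum_{i=1}^t\omega_i^n=1\quad\text{and}\quad\omega_i^n\ge\delta_n\ \text{ for each } i\in I_n:=\{i\in I:\omega_i^n>0\}. \tag{4}$$

Step 3 Set $x_{n+1}:=\sum_{i=1}^t\omega_i^n\mathbb P_{C_i}(u_n)$, increase $n$ by one, and return to Step 1.

**Remark 3.1** For $\bar\lambda=+\infty$ and constant $\delta_n$, this is [5, Algorithm 3.1]. If $Q_j=\mathbb H_2$ for all $j$, then $u_n=x_n$, and we recover the block-iterative projection method of [6] without relaxation.

**Definition 3.1** Let $\{q_n\}$ be a nondecreasing sequence of positive integers. The set control is *$\{q_n\}$-intermittent* if $I_n\cup\dots\cup I_{n+q_n-1}=I$ for each $n\in\mathbb N$. If $q_n\equiv q$, it is *$q$-intermittent*.

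**Theorem 3.1** *Let $\{x_n\}$ be generated by Algorithm 3.1 with a $\{q_n\}$-intermittent control. Suppose that $\sup_n\lambda_n<\infty$ and that, for some constant $K$,*
$$q_n+\sqrt{q_n/\delta_n}\le K\log(n+2)\quad\text{for each }n\in\mathbb N. \tag{5}$$
*Then $F(x_n)\to0$, and $\{x_n\}$ converges weakly to a solution of (1).*

**Proof** Put $\varrho:=2-\bar\rho/2>0$ and
$$e_n:=\varrho\lambda_n\varphi^2(x_n)+\sum_i\omega_i^nd_{C_i}^2(u_n).$$
Let $y\in\mathbb H_1$ be arbitrary. Lemma 2.1(i) and the Cauchy–Schwarz inequality give
$$\langle\nabla p(x_n),x_n-y\rangle\ge\varphi^2(x_n)-\varphi(x_n)\varphi(y). \tag{6}$$
Also $\lambda_n\|\nabla p(x_n)\|^2\le\bar\rho\varphi^2(x_n)/2$. Together with Lemma 2.1(ii) and the convexity of $\|\cdot\|^2$, this yields
$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-e_n+2\Big(\lambda_n\varphi(x_n)+\sum_i\omega_i^nd_{C_i}(u_n)\Big)F(y). \tag{7}$$
In particular, $\{\|x_n-z\|\}$ is nonincreasing for each $z\in S$.

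If $\varphi(x_n)>0$, then $\nabla p(x_n)\neq0$ by (6) with $y\in S$, and so $\lambda_n\ge\min\{\bar\lambda,\underline\rho/(2L)\}$. Furthermore,
$$\|u_n-x_n\|^2\le\frac{2e_n}{\varrho},\qquad\|x_{n+1}-u_n\|^2\le e_n,\qquad d_{C_i}^2(u_n)\le\frac{e_n}{\delta_n}\quad(i\in I_n).$$
Since $\{\lambda_n\}$ is bounded, there is thus a constant $c\ge1$ such that, for all $n$ and $y$,
$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-e_n+2c\sqrt{e_n}\,F(y), \tag{8}$$
$$\|x_{n+1}-x_n\|\le c\sqrt{e_n},\qquad\varphi(x_n)\le c\sqrt{e_n},\qquad d_{C_i}(x_n)\le c\sqrt{e_n/\delta_n}\quad(i\in I_n). \tag{9}$$

Fix a large $N$, and put $q:=q_N$, $\delta:=\delta_N$ and $M:=\lfloor N/(2q)\rfloor$. By (5), we may assume that $M\ge\sqrt{N+2}$. Let $X_k:=x_{N-(M-k)q}$ for $0\le k\le M$. Let $\varepsilon_k^2$ be the sum of $e_n$ over the $q$ iterations leading from $X_{k-1}$ to $X_k$.

Summing (8) gives the first inequality of (2) with $a:=c\sqrt q$. By (9), all iterates of this block lie within $c\sqrt q\,\varepsilon_k$ of $X_k$. Every index is active in the block, so (9) also gives the second inequality of (2) with
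$$b:=c(1+\sqrt L)\big(\sqrt q+\delta^{-1/2}\big).$$
By (5), $ab\le K'\log(N+2)$ with $K'$ independent of $N$. The number $\mu$ in Lemma 2.3 therefore satisfies $\mu\le\exp(-1/(32K'))<1$.

Fix $z\in S$. The right-hand side of (3) tends to zero as $N\to\infty$, because $N-Mq\ge N/2$ and $\{\|x_n-z\|\}$ converges. Since $F$ is Lipschitz, (3) implies that $F(x_N)\to0$. As $F$ is weakly lower semicontinuous, all weak cluster points of $\{x_n\}$ lie in $S$, and Lemma 2.2 applies. $\square$

**Corollary 3.1** *Let $\{x_n\}$ be generated by Algorithm 3.1 with a $q$-intermittent control and bounded step sizes. If $\inf_n\delta_n\log^2(n+2)>0$, then $\{x_n\}$ converges weakly to a solution of (1).*

**Remark 3.2** Any finite $\bar\lambda$ makes the step sizes bounded, and its choice requires no knowledge of $\|A\|$. They are also bounded for $\bar\lambda=+\infty$ if some ball with center $A\hat x$ and radius $\epsilon>0$ lies in $\bigcap_jQ_j$. Here $\hat x$ need not belong to any $C_i$. Indeed, in this case
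$$\langle\nabla p(x_n),x_n-\hat x\rangle\ge\epsilon\sum_j\beta_jd_{Q_j}(Ax_n)\ge\epsilon\min_j\sqrt{\beta_j}\;\varphi(x_n),$$
and $\{x_n\}$ is bounded by (7).

## 4 Relaxed Projection Gradient Methods with Vanishing Weights

In this section, $C_i=\{x:c_i(x)\le0\}$ and $Q_j=\{y:h_j(y)\le0\}$. The functions $c_i$ and $h_j$ are continuous and convex, with subdifferentials that are bounded on bounded sets. Given $\xi_i^n\in\partial c_i(x_n)$ and $\zeta_j^n\in\partial h_j(Ax_n)$, put
$$C_i^n:=\{x:c_i(x_n)+\langle\xi_i^n,x-x_n\rangle\le0\},\qquad Q_j^n:=\{y:h_j(Ax_n)+\langle\zeta_j^n,y-Ax_n\rangle\le0\}.$$
Let $p_n$ be the proximity function of the sets $Q_j^n$.

**Algorithm 4.1** Proceed as in Algorithm 3.1, using $p_n$ and $C_i^n$ in place of $p$ and $C_i$ at iteration $n$.

**Theorem 4.1** *Let $\{x_n\}$ be generated by Algorithm 4.1 with a $\{q_n\}$-intermittent control and bounded step sizes, and let (5) hold. Suppose that, for some $\sigma>0$ and all $i,j,n$,*
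$$d_{C_i^n}(x_n)\ge\sigma d_{C_i}(x_n),\qquad d_{Q_j^n}(Ax_n)\ge\sigma d_{Q_j}(Ax_n). \tag{10}$$
*Then $\{x_n\}$ converges weakly to a solution of (1). Condition (10) holds if each of the functions $c_i$ and $h_j$ takes a negative value.*

**Proof** Define $e_n$ as before, with $\sqrt{2p_n(x_n)}$ and $C_i^n$ in place of $\varphi(x_n)$ and $C_i$. Since $C_i\subseteq C_i^n$ and $Q_j\subseteq Q_j^n$, we have $d_{C_i^n}\le F$ and $\sqrt{2p_n}\le F$. Hence (8) remains valid, and $\{x_n\}$ is bounded. The bounds in (9) hold for $\sqrt{2p_n(x_n)}$ and $d_{C_i^n}(x_n)$, so (10) gives (9) with a larger constant. The rest of the proof of Theorem 3.1 uses only (8) and (9).

For the last assertion, let $c_i(\hat x)<0<c_i(x_n)$. Convexity along the segment $[x_n,\hat x]$ gives
$$d_{C_i}(x_n)\le\frac{\|x_n-\hat x\|}{|c_i(\hat x)|}\,c_i(x_n)=\frac{\|x_n-\hat x\|\,\|\xi_i^n\|}{|c_i(\hat x)|}\,d_{C_i^n}(x_n),$$
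and the last fraction is bounded. The sets $Q_j$ are treated in the same way. $\square$

Condition (10) is the linear focusing property of [7].

## 5 Necessity of the Conditions

We first show how to make the iterates follow a prescribed path. We then construct excursions that prevent weak convergence. Finally, we delay each excursion until the weights have become small enough for it.

A *colored path* with $m$ colors is a sequence $\{\gamma_n\}$ in a Hilbert space $\mathbb H$, with increments $\Delta_n:=\gamma_n-\gamma_{n+1}$, together with the following data. Some steps $n$ carry a color $\chi(n)\in\{1,\dots,m\}$ and a number $\eta_n>0$ with $\eta_n\ge\|\Delta_n\|^2$. For the uncolored steps we put $\eta_n:=\|\Delta_n\|$. For each colored step $n$ and each color $i$, define
$$\ell_n(X):=\frac{\langle\Delta_n,X\rangle-\eta_n}{\sqrt{\eta_n}},\qquad f_i(X):=\sup\big(\{0\}\cup\{\ell_n(X):\chi(n)=i\}\big).$$
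These functions are convex and $1$-Lipschitz, and $f_i(0)=0$. We identify $\mathbb H$ with $\mathbb H\times\{0\}$ and consider the $t=m+1$ subsets of $\mathbb H\times\mathbb R$ given by
$$C_i:=\{(X,s):s\ge f_i(X)\}\quad(i\le m),\qquad C_t:=\{(X,s):s\le0\}. \tag{11}$$
They are closed and convex, and they all contain $0$. Given weights, put $T_n:=\sum_i\omega_i^n\mathbb P_{C_i}$.

**Lemma 5.1** *Let $y\in\mathbb H\times\mathbb R$. Suppose either that step $n$ is colored and $\omega^n_{\chi(n)},\omega^n_t\ge1/3$, or that it is uncolored and $\|y\|\le1$. Then*
$$\|T_ny-\gamma_{n+1}\|^2-\|\gamma_{n+1}\|^2\le\|y-\gamma_n\|^2-\|\gamma_n\|^2+34\eta_n+2\sum_{i=1}^m\omega_i^nf_i^2(\gamma_n). \tag{12}$$

**Proof** Write $y=(X,s)$ and $T_ny=(X',s')$, and put $E:=\sum_i\omega_i^nd^2_{C_i}(y)$. We have $d_{C_i}(\gamma_n)\le f_i(\gamma_n)$ for $i\le m$, and $\gamma_n\in C_t$. Hence Lemma 2.1(ii) gives
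$$\|T_ny-\gamma_n\|^2\le\|y-\gamma_n\|^2-\tfrac12E+2\sum_{i=1}^m\omega_i^nf_i^2(\gamma_n).$$
The left-hand side of (12) equals $\|T_ny-\gamma_n\|^2-\|\gamma_n\|^2+2\langle\Delta_n,X'\rangle$. It therefore suffices to prove that $2\langle\Delta_n,X'\rangle\le34\eta_n+E/2$.

For an uncolored step, this follows from $\|X'\|\le\|y\|\le1$. For a step of color $i$,
$$\ell_n(X)\le s+\sqrt2\,d_{C_i}(y)\le d_{C_t}(y)+\sqrt2\,d_{C_i}(y)\le3\sqrt E .$$
Since $\|X'-X\|\le\sqrt E$, we get $\ell_n(X')\le4\sqrt E$. Thus
$$2\langle\Delta_n,X'\rangle\le2\eta_n+8\sqrt{\eta_nE}\le34\eta_n+E/2. \qquad\square$$

To keep the last term of (12) small, we add small circular motions to the path. Let $V$ be the complex space $\ell^2$, regarded as a real Hilbert space. Put $\zeta:=\exp(2\pi\mathrm i/3)$. For $c\in\{0,1,2\}$, let $E_c:=[\zeta^c,\zeta^{c+1}]\subseteq\mathbb C$ and $\tau_c:=\zeta^{c+1}-\zeta^c$. The segments $E_c$ are the edges of a triangle.

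**Lemma 5.2** *Let $\Lambda_k\ge2$ and $\alpha_k>0$ satisfy $\Lambda_{k+1}\alpha_{k+1}\le\alpha_k/2$ for $k\ge1$. Then there are $v_k\in V$ such that, for all $k,l,c$ and all $\xi\in E_0\cup E_1\cup E_2$:*

(i) $0\le\langle v_k,v_l\rangle\le\frac43\alpha^2_{\max\{k,l\}}$;

(ii) $|\langle\tau_cv_k,\xi v_l\rangle|$ *is at most $3\alpha_k\alpha_l$ if $l\ge k$, and at most $3\Lambda_k\alpha_k^2$ if $l<k$;*

(iii) $\langle\tau_cv_k,\xi v_l\rangle\ge\frac12\Lambda_k\alpha_k^2$ *if $l<k$ and $\xi\in E_c$.*

**Proof** With the standard basis $\{\mathbf e_k\}$, put
$$v_k:=\alpha_k\mathbf e_k+\mathrm i\sum_{j>k}\Lambda_j\alpha_j\mathbf e_j,\qquad r_k:=\sum_{j>k}\Lambda_j^2\alpha_j^2\le\frac{\alpha_k^2}3 .$$
Then $\|v_k\|^2=\alpha_k^2+r_k$. For $l<k$, the Hermitian product of $v_k$ and $v_l$, taken linear in the first argument, is $r_k-\mathrm i\Lambda_k\alpha_k^2$. Since $|\tau_c\bar\xi|\le\sqrt3$, assertions (i) and (ii) follow.

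If $\xi\in E_c$, then $\operatorname{Im}(\tau_c\bar\xi)=\sqrt3/2$. The product in (iii) is therefore at least $\frac{\sqrt3}2\Lambda_k\alpha_k^2-\frac{\sqrt3}3\alpha_k^2\ge\frac12\Lambda_k\alpha_k^2$. $\square$

**Lemma 5.3** *There are a separable Hilbert space $W$, points $w_0=0,w_1,w_2,\dots$ in $W$, and a coloring of the segments $[w_k,w_{k+1}]$ with five colors such that $\|w_1\|\ge3/4$, $\|w_k\|\le9/10$, $w_k\rightharpoonup0$, and*
$$\langle w_{k+1}-w_k,w\rangle\ge0\quad\text{whenever $w$ lies on a segment with the color of }[w_k,w_{k+1}]. \tag{13}$$

**Proof** For $k\ge1$, let $h_k:=1/(10k)$ and $s_k:=\sum_{j<k}h_j$. Let $G_k\in L^2(\mathbb R)$ be the normalized function $x\mapsto\exp(-2(x-s_k)^2)$. Then $\langle G_k,G_l\rangle=\exp(-(s_k-s_l)^2)$ and $G_k\rightharpoonup0$. Put
$$R_1:=\tfrac34,\qquad R_k':=R_k\exp(2h_k^2),\qquad R_{k+1}:=R_k'\exp(h_k^2),\qquad D_k:=R_k'G_{k+1}-R_kG_k .$$
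All these radii lie in $[3/4,4/5]$. We have $\langle D_k,G_k\rangle=R_k(\exp(h_k^2)-1)>0$. For $l>k$, we have $\langle D_k,G_l\rangle>0$ because $s_{k+1}$ is closer to $s_l$ than $s_k$ is. Hence
$$\pi_{kl}:=\min\{\langle D_k,G_l\rangle,\langle D_k,G_{l+1}\rangle\}>0\qquad(l\ge k).$$

Let $\Lambda_k:=\max\{2,12/\pi_{kk}\}$ and $\alpha_k:=(\Lambda_kM_k)^{-1/2}$. Choose the integers $M_1,M_2,\dots$ successively so large that $\alpha_1\le1/4$, that $\Lambda_{k+1}\alpha_{k+1}\le\alpha_k/2$, and that
$$12M_k\alpha_k\alpha_l\le\pi_{kl}\quad(l\ge k),\qquad 2\alpha^2_{\max\{k,l\}}\le(R_{k+1}-R_k')\langle G_{k+1},G_{l+1}\rangle\quad(k,l\ge1). \tag{14}$$
For $l=k$, the first inequality holds by the choice of $\Lambda_k$. Each of the other conditions only requires the $\alpha$ with the larger index to be small. Take $v_k$ from Lemma 5.2, and let $W:=L^2(\mathbb R)\times V$.

The first segment goes from $0$ to $(R_1G_1,v_1)$ and is the only one of color 5. Then, for $k=1,2,\dots$, we append the following segments.

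- *Stage $k$* consists of $3M_k$ segments from $(R_kG_k,v_k)$ to $(R_k'G_{k+1},v_k)$. On each of them, the first component advances by $D_k/(3M_k)$ and the second moves from $\zeta^cv_k$ to $\zeta^{c+1}v_k$. Here $c$ runs cyclically through $0,1,2$, and the segment has color $c+1$.
- *Transition $k$* is the segment from $(R_k'G_{k+1},v_k)$ to $(R_{k+1}G_{k+1},v_{k+1})$. It has color 4.

The norm bounds and the weak convergence are immediate, as is (13) for color 5.

Consider a segment of stage $k$ and a point of the same color in stage $l$. If $l\ge k$, Lemma 5.2(ii) and (14) show that the product in (13) is at least
$$\frac{\pi_{kl}}{4M_k}-3\alpha_k\alpha_l\ge0 .$$
If $l<k$, Lemma 5.2(iii) shows that it is at least
$$-\frac1{3M_k}+\frac{\Lambda_k\alpha_k^2}2=\frac1{6M_k}>0 .$$
For transition $k$ and a point of transition $l$, Lemma 5.2(i) gives the lower bound
$$\tfrac34(R_{k+1}-R_k')\langle G_{k+1},G_{l+1}\rangle-\tfrac43\alpha^2_{\max\{k,l\}},$$
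which is nonnegative by (14). $\square$

The excursions follow longer and longer initial parts of this polygon.

**Lemma 5.4** *There are a separable Hilbert space $\mathbb H_0$, an orthonormal family consisting of vectors $e$, $a_j$ $(j\ge1)$ and $b_j$ $(j\ge0)$, and finite paths $\Gamma_j$ $(j\ge1)$ from $a_j$ to $b_j$ on the unit sphere of $\mathbb H_0$. All their steps are colored, with six colors in total, and the following assertions hold:*

(i) *$\Gamma_j$ contains a point $\gamma$ with $\langle\gamma,e\rangle\ge3/4$;*

(ii) *the sum of $\eta_n$ over $\Gamma_j$ is at most $16^{-j}/100$;*

(iii) *$\ell_n(\gamma_{n'})\le\sqrt{\eta_{n'}}$ for any two steps $n,n'$ of the same color, in the same path or in different paths;*

(iv) *$\Gamma_j$ is orthogonal to $a_i$ and $b_i$ for $i\ne j$, its $a_j$-coordinate is nonnegative, and its $b_j$-coordinate is nondecreasing.*

**Proof** Let $\mathbb H_0:=W\oplus\ell^2$, $e:=w_1/\|w_1\|$ and $R(w):=(1-\|w\|^2)^{1/2}$. Let $b_0$ be a basis vector of the real space $\ell^2$. We construct the paths successively.

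For $\Gamma_j$, take an integer $\kappa=\kappa_j\ge1$, specified below, and unused basis vectors $o_0,\dots,o_\kappa,b_j$. Put $a_j:=o_0$. For $k=0,\dots,\kappa-1$, traverse the two arcs
$$w+R(w)o_k\quad(w\text{ from }w_k\text{ to }w_{k+1}),$$
$$w_{k+1}+R(w_{k+1})(o_k\cos\theta+o_{k+1}\sin\theta)\quad(0\le\theta\le\pi/2).$$
Both receive the color of $[w_k,w_{k+1}]$. Finish with the quarter circle from $w_\kappa+R(w_\kappa)o_\kappa$ to $b_j$, which receives color 6. The resulting curve lies on the unit sphere and has properties (i) and (iv).

We claim that a forward tangent vector has a nonnegative inner product with every later point of the same color on this curve.

On the first arc above, a tangent is $D-\langle D,w\rangle o_k/R(w)$, where $D:=w_{k+1}-w_k$ and $\langle D,w\rangle\ge0$. A later point on this arc or the next one has a $W$-component $\tilde w$ with $\langle D,\tilde w\rangle\ge\langle D,w\rangle$, and its $o_k$-coordinate lies in $[0,R(w)]$. The claim follows for such points. All subsequent points have zero $o_k$-coordinate, so (13) applies to them.

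On the second arc, a tangent is $-o_k\sin\theta+o_{k+1}\cos\theta$. The claim is clear on the arc itself, and all subsequent points have zero $o_k$-coordinate and nonnegative $o_{k+1}$-coordinate. It is also clear on the final quarter circle.

For colors 1 to 5, the claim extends by (13) to points of the other curves, since different curves share only the space $W$.

Cut each arc into pieces, and number the pieces of all the curves consecutively. Choose them so that their lengths $h_\nu$ satisfy $\sum h_\nu^2\le16^{-j}/100$ on the $j$th curve. Divide piece $\nu$ into $m_\nu$ steps of equal arc length, where $m_{\nu+1}\ge m_\nu/h_\nu^2$. Give these steps the color of the piece and the number $\eta_n:=h_\nu^2/m_\nu$. Then $\|\Delta_n\|\le h_\nu/m_\nu$, and (ii) holds. Since $w_k\rightharpoonup0$, we may choose $\kappa_j$ so that
$$|\langle w_{\kappa_i},w_{\kappa_j}\rangle|\le h_\nu\quad\text{for each }i<j\text{ and each piece }\nu\text{ of }\Gamma_i. \tag{15}$$

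To prove (iii), let $n$ and $n'$ be steps of the same color in the pieces $\nu$ and $\nu'$.

- If $\nu'<\nu$, then $\ell_n(\gamma_{n'})\le m_\nu^{-1/2}\le m_{\nu'+1}^{-1/2}\le\sqrt{\eta_{n'}}$.
- If $\nu'=\nu$, parametrize the piece by arc length as $g$. Since $\langle g',g\rangle=0$, integration over step $n$ gives $\langle\Delta_n,\gamma_{n'}\rangle=\int\langle g',g-\gamma_{n'}\rangle\le h_\nu^2/m_\nu=\eta_n$.
- If $\nu'>\nu$, the claim gives $\langle\Delta_n,\gamma_{n'}\rangle\le0$, unless the color is 6 and the paths differ. In that case, (15) gives $\langle\Delta_n,\gamma_{n'}\rangle\le\|\Delta_n\|h_\nu\le\eta_n$.

In the last two cases $\ell_n(\gamma_{n'})\le0$. This proves (iii). $\square$

The next lemma provides the rotations that will join the excursions.

**Lemma 5.5** *There is $k^*\ge2$ with the following property. Let $k\ge k^*$ be an integer, let $T:=2^k$, and let $u,u'$ be orthonormal. Then there are points $\gamma_0=u,\gamma_1,\dots,\gamma_T=u'$ in $\operatorname{span}\{u,u'\}\oplus V\oplus V$ and a coloring of some of the steps with nine colors such that:*

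(i) *$\|\gamma_n\|\le2$, and the first component of $\gamma_n$ is $U_n:=u\cos\frac{\pi n}{2T}+u'\sin\frac{\pi n}{2T}$;*

(ii) *the uncolored steps have total length at most $4k^{-3/2}$;*

(iii) *for each colored step $n$, we have $\|\Delta_n\|^2\le27k^{-3/2}/T$, and $\langle\Delta_n,\gamma_{n'}\rangle\le26/T$ for all $n'$;*

(iv) *$\langle\Delta_n,\gamma_{n'}\rangle\le27k^{-3/2}/T$ if the steps $n$ and $n'$ have the same color.*

**Proof** Let $B$ be the power of 2 with $k^{3/4}\le B<2k^{3/4}$. For large $k$, we have $B\ge2$ and $T\ge8(2B^2)^{2B+2}$. Apply Lemma 5.2 with $\Lambda_l:=B^2$ and $\alpha_l:=(2B^2)^{-l-1}$. For $l\le B$, put
$$\theta_l:=\frac4{TB^2\alpha_l^2}.$$
Then $\theta_l\le1/2$, and $1/\theta_l$ is an integer. Let $\xi:\mathbb R\to\mathbb C$ be the piecewise affine function with $\xi(c)=\zeta^c$ at the integers $c$.

Split $\{0,\dots,T-1\}$ into $B^2$ consecutive blocks of equal length, labeled by the pairs in $\{1,\dots,B\}^2$ in lexicographic order. If $0<n<T$ and $n$ lies in block $(l_1,l_2)$, put
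$$\gamma_n:=\big(U_n,\ \xi(n\theta_{l_1})v_{l_1},\ \xi(n\theta_{l_2})v_{l_2}\big).$$
Leave step 0 and the last step of each block uncolored. There are $B^2+1$ such steps, each of length at most $2/T+4\alpha_1\le2B^{-4}$. Thus (i) and (ii) hold.

Give every other step the color $(c_1,c_2)$, where $c_s:=\lfloor n\theta_{l_s}\rfloor\bmod3$. For such a step,
$$\Delta_n=\big(U_n-U_{n+1},\ -\theta_{l_1}\tau_{c_1}v_{l_1},\ -\theta_{l_2}\tau_{c_2}v_{l_2}\big).$$
Hence $\|\Delta_n\|^2\le4/T^2+16/(TB^2)$. By Lemma 5.2(ii), the three components contribute at most $2/T$, $12/T$ and $12/T$ to $\langle\Delta_n,\gamma_{n'}\rangle$. This proves (iii).

Now let $n'$ have the same color as $n$ and lie in block $(l_1',l_2')$. By Lemma 5.2, the $s$th copy of $V$ contributes at most $-2/T$ if $l_s'<l_s$, and at most $12/(TB^2)$ otherwise.

If $n'$ lies in an earlier block than $n$, then $l_s'<l_s$ for some $s$. The resulting term offsets the contribution of the first component, which is at most $2/T$. Otherwise, the first component contributes at most $0$ if $n'>n$, and at most $(\pi/2T)^2(n+1-n')\le3/(TB^2)$ if $n'\le n$. In all cases, the total is at most $27/(TB^2)$, which gives (iv). $\square$

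We now show that the squared logarithm cannot be improved.

**Theorem 5.1** *Let $\{\delta_n\}\subseteq\,]0,1/19]$ be nonincreasing with $\delta_n\to0$, and let $\{q_n\}$ be a nondecreasing sequence of positive integers. Suppose that*
$$\inf_n\frac{\delta_n}{q_n}\log^2(n+2)=0. \tag{16}$$
*Then there are 19 closed convex sets with a common point in a separable Hilbert space, a starting point, and $\{q_n\}$-intermittent weights satisfying (4), such that the sequence $x_{n+1}=\sum_i\omega_i^n\mathbb P_{C_i}(x_n)$ does not converge weakly.*

**Proof** *The path.* We build a path with 18 colors that starts at $\gamma_0:=b_0$ and consists of cycles $j=1,2,\dots$. Cycle $j$ begins at $b_{j-1}$ at some time $n_j$. It depends on integers $k_j\ge k^*$ and $N_j>\max\{n_j,2^{k_j}\}$, which are chosen below. Let $K_j$ be the least integer such that $2^{K_j}\ge N_j^2$ and $K_j-k_j$ is even. Put
$$\nu_j:=\sqrt{\delta_{N_j}/q_{N_j}},\qquad\epsilon_{jk}:=27k^{-3/2}+\nu_j .$$
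The cycle has three parts.

1. The path rests at $b_{j-1}$, with uncolored steps, until time $N_j$.
2. It moves from $b_{j-1}$ to $a_j$ by successive rotations from Lemma 5.5, with $k=K_j,K_j-1,\dots,k_j$. The intermediate unit vectors and the copies of $V$ are mutually orthogonal, and orthogonal to $\mathbb H_0$ and to those of all other cycles. The rotations use the colors $\{10,\dots,18\}$ and $\{1,\dots,9\}$ alternately, beginning and ending with the former. A colored step of rotation $k$ receives $\eta_n:=\epsilon_{jk}2^{-k}$.
3. It follows $\Gamma_j$, using the colors $1,\dots,6$.

The sets are those in (11), with $t=19$.

*The weights.* Call a time in cycle $j$ *full* if it belongs to the rest or is congruent to $N_j$ modulo $q_{N_j}$. At a full time, first give each set the weight $\delta_n$. At every time, divide the remaining weight equally between $C_{\chi(n)}$ and $C_t$, or give it all to $C_t$ if the step is uncolored.

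Then (4) holds. Every window $\{n,\dots,n+q_n-1\}$ contains a full time, so the control is $\{q_n\}$-intermittent. We take $N_1$ so large that $\delta_{N_1}\le1/57$, which ensures the condition on the weights in Lemma 5.1.

*The residuals along the path.* Let $f:=\max_if_i$, and note that $f(\gamma_n)\le\|\gamma_n\|\le2$.

Two different rotations that use a common color are orthogonal. So are a rotation and an excursion that use a common color. Lemmas 5.4(iii) and 5.5(iv) therefore give
$$f^2_{\chi(n)}(\gamma_n)\le\eta_n\quad\text{for every colored step }n. \tag{17}$$

Let $\gamma$ be a point of rotation $k>k_j$ in cycle $j$. This includes the resting point, which begins rotation $K_j$. Only three groups of colored steps $n$ can have $\langle\Delta_n,\gamma\rangle\ne0$.

- In the preceding rotation or excursion, the shared coordinate is nondecreasing, so $\langle\Delta_n,\gamma\rangle\le0$.
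- In the same rotation, $\langle\Delta_n,\gamma\rangle\le26\cdot2^{-k}$.
- In the next rotation, $\langle\Delta_n,\gamma\rangle\le4\cdot2^{-k}$ and $\eta_n\ge\epsilon_{jk}2^{-k}$.

Consequently,
$$f^2(\gamma)\le\frac{676}{\epsilon_{jk}2^k}. \tag{18}$$
The estimates (17) and (18) hold however the parameters of the other cycles are chosen.

*The choice of parameters.* By (17), the last two terms of (12) add up to at most $36\eta_n$, plus $36\delta_nf^2(\gamma_n)$ if $n$ is full. Over cycle $j$,
$$\sum\eta_n\le\frac{16^{-j}}{100}+31\sum_{k\ge k_j}k^{-3/2}+K_j\nu_j .$$
Rotation $k$ contains at most $2^k/q_{N_j}+1$ full times, and $\epsilon_{jk}\ge\max\{\nu_j,k^{-3/2}\}$. Let $|\Gamma_j|$ be the number of steps of $\Gamma_j$. We use (18) for the rest and for the rotations with $k>k_j$, and $f\le2$ for the remainder of the cycle. This gives
$$\sum_{n\text{ full}}\delta_nf^2(\gamma_n)\le676\Big(\frac{K_j^{3/2}}{N_j}+K_j\nu_j+\delta_{N_j}\sum_{k\ge1}\frac{k^{3/2}}{2^k}\Big)+4\delta_{N_j}\big(2^{k_j}+|\Gamma_j|\big).$$
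Since $K_j\le2\log_2N_j+2$, condition (16) provides arbitrarily large $N_j$ for which $K_j\nu_j$ is as small as we wish. We first choose $k_j$ large and then choose $N_j$. In this way, the last two terms of (12) sum to at most $16^{-j}/2$ over cycle $j$.

*Conclusion.* Let $x_0:=\gamma_0$ and $x_{n+1}:=T_nx_n$. Then $\|x_n\|\le1$, because all the sets contain $0$. Summing (12) shows that $\|x_n-\gamma_n\|\le1/4$ whenever $\|\gamma_n\|=1$. Hence $\langle x_n,e\rangle\ge1/2$ at some time in every excursion, while $\langle x_n,e\rangle\le1/4$ during every rest. Thus $\{x_n\}$ does not converge weakly. $\square$

If the step size is not truncated, the gradient step can take over the work of the rotations, and the logarithm disappears.

**Theorem 5.2** *Let $\{\delta_n\}\subseteq\,]0,1/7]$ be nonincreasing with $\delta_n\to0$. Then there is a consistent problem (1) in separable Hilbert spaces, with $t=7$ and $r=1$, that has the following property. For a suitable starting point and suitable weights with $\omega_i^n\ge\delta_n$ for all $i$ and $n$, the sequence generated by Algorithm 3.1 with $\bar\lambda=+\infty$ and $\rho_n\equiv3$ does not converge weakly.*

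**Proof** Consider the following path in $\mathbb H_0$, starting at $b_0$. Its $j$th cycle rests at $b_{j-1}$ until a time $N_j$, follows the quarter circle from $b_{j-1}$ to $a_j$ in $2^j$ equal steps, and then follows $\Gamma_j$. Only the steps of the paths $\Gamma_j$ are colored. Take the seven sets (11), and choose the weights as in the preceding proof, with all times full.

Define $y_0:=b_0$ and $y_{n+1}:=T_n(y_n-g_n)$, where $g_n:=y_n-\gamma_{n+1}$ on these connecting quarter circles and $g_n:=0$ elsewhere. Put $\mathfrak e_n:=y_n-\gamma_n$.

After each step of the $j$th quarter circle, we have $\|\mathfrak e_{n+1}\|=\|T_n\gamma_{n+1}-\gamma_{n+1}\|\le6\delta_{N_j}$. Along $\Gamma_j$, for large $N_j$, Lemmas 5.1 and 5.4 give
$$\|\mathfrak e_n\|^2\le36\delta_{N_j}^2+\frac{36}{100}16^{-j}+12\delta_{N_j}|\Gamma_j| .$$
During a rest, $\|\mathfrak e_n\|$ does not increase, because each $b_j$ lies in all seven sets by Lemma 5.4(iv). We may therefore choose $N_j$ so that $6\delta_{N_j}\le4^{-j}$ and
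$$\|\mathfrak e_n\|\le4^{-j}\quad\text{for }N_j<n\le N_{j+1}.$$
Also $\mathfrak e_n=0$ for $n\le N_1$. As before, $\{y_n\}$ does not converge weakly.

Next, we find a summable sequence of positive numbers $\sigma_n$ such that
$$\|g_n\|^2\le\sigma_n\quad\text{and}\quad\langle g_n,y-y_n\rangle\le\sigma_n\ \text{ for each }y\in\{0,y_{n+1},y_{n+2},\dots\}. \tag{19}$$
Off the quarter circles, take $\sigma_n:=2^{-n}$. On the $j$th quarter circle, we have $g_n=\Delta_n+\mathfrak e_n$ and $\langle\Delta_n,\gamma_n\rangle\ge0$. By Lemma 5.4(iv), we also have $\langle\Delta_n,\gamma_{n'}\rangle\le0$ for all $n'>n$. Hence (19) holds with
$$\sigma_n:=2^{-n}+2\cdot4^{1-j}\|\Delta_n\|+2\|\Delta_n\|^2+4\|\mathfrak e_n\| .$$
Over this quarter circle,
$$\sum\|\Delta_n\|\le2,\qquad\sum\|\Delta_n\|^2\le2^{2-j},\qquad\sum\|\mathfrak e_n\|\le4^{1-j}+2^{-j}.$$
Thus $\sum_n\sigma_n<\infty$.

It remains to realize $g_n$ as a gradient step. Let $\mathbb H_1:=(\mathbb H_0\times\mathbb R)\times\ell^2(\mathbb N)$, and replace each $C_i$ by $C_i\times\ell^2(\mathbb N)$. With the standard basis $\{\mathbf e_k\}$, put
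$$x_n:=\Big(y_n,\sum_{k\ge n}3\sqrt{\sigma_k}\,\mathbf e_k\Big),\qquad G_n:=(g_n,3\sqrt{\sigma_n}\,\mathbf e_n),\qquad\psi_n(x):=\langle G_n,x-x_n\rangle+\tfrac23\|G_n\|^2 .$$
Then $x_{n+1}=\sum_i\omega_i^n\mathbb P_{C_i}(x_n-G_n)$ and $\psi_n(x_n)>0$. For $x\in\{0,x_{n+1},x_{n+2},\dots\}$, (19) gives
$$\psi_n(x)\le\sigma_n-9\sigma_n+\tfrac{20}3\sigma_n<0 .$$

Let $\mathbb H_2:=\mathbb H_1\times\mathbb R$, $Ax:=(x,0)$ and $\beta_1:=1$. For $\epsilon_n>0$, let $H_n:=\{(x,s):s\ge\epsilon_n\psi_n(x)\}$ and $z_n:=\mathbb P_{H_n}(Ax_n)$. Explicitly,
$$Ax_n-z_n=s_n(\epsilon_nG_n,-1),\qquad s_n:=\frac{\epsilon_n\psi_n(x_n)}{1+\epsilon_n^2\|G_n\|^2}>0 .$$
Choose the numbers $\epsilon_n$ successively so small that $z_n\in H_k$ and $z_k\in H_n$ for all $k<n$. The first requirement can be met because $Ax_n$ is interior to $H_k$. The second can be met because the last coordinate of $z_k$ is positive.

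Put $Q_1:=\bigcap_nH_n$. Then $0$ solves (1), and $\mathbb P_{Q_1}(Ax_n)=z_n$ for each $n$. Therefore $p(x_n)=s_n\epsilon_n\psi_n(x_n)/2$ and $\nabla p(x_n)=s_n\epsilon_nG_n$, so that
$$\frac{3p(x_n)}{\|\nabla p(x_n)\|^2}\nabla p(x_n)=\frac{3\psi_n(x_n)}{2\|G_n\|^2}G_n=G_n .$$
Thus $\{x_n\}$ is generated by Algorithm 3.1, and it does not converge weakly. $\square$

The criteria announced in the introduction now follow. We say that Algorithm 3.1 *always converges weakly* if it converges weakly to a solution for every consistent problem (1), every starting point and every admissible choice of the remaining parameters.

**Corollary 5.1** *Let $\{\delta_n\}\subseteq\,]0,1/19]$ be nonincreasing.*

(i) *Let $\bar\lambda<\infty$, and let $\{q_n\}$ be a nondecreasing sequence of positive integers with $\sup_nq_n\delta_n<\infty$. Algorithm 3.1 with $\{q_n\}$-intermittent control always converges weakly if and only if*
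$$\inf_n\frac{\delta_n}{q_n}\log^2(n+2)>0 .$$

(ii) *Let $\bar\lambda=+\infty$, and let $q$ be a positive integer. Algorithm 3.1 with $q$-intermittent control always converges weakly if and only if $\inf_n\delta_n>0$.*

**Proof** (i) Let $\kappa:=\sup_nq_n\delta_n$. Since $q_n^2\le\kappa q_n/\delta_n$, the stated condition implies (5), and Theorem 3.1 applies. If the condition fails, then $\delta_n^2\le\kappa\delta_n/q_n$ shows that $\delta_n\to0$. Theorem 5.1, with $r=1$ and $Q_1=\mathbb H_2$, then gives a counterexample.

(ii) Sufficiency is [5, Theorem 3.1], which gives weak convergence to a solution under $q$-intermittent control when the nonzero weights exceed a positive constant. Necessity follows from Theorem 5.2. $\square$

**Remark 5.1** Take $q_n\equiv1$ and $\delta_n=1/(19\log^3(n+3))$ in Theorem 5.1. Every set is then used at every iteration, and its weight decays, if at all, more slowly than any power of $n$. Weak convergence nevertheless fails. Hence the theorem of Aharoni and Censor [6] does not extend to Hilbert spaces, and the feasible weak cluster point obtained in [7, Theorem 3.20] need not be a weak limit.

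**Remark 5.2** With $c_i:=d_{C_i}$ and $h_1\equiv-1$, Algorithm 4.1 generates the sequence of Theorem 5.1, and (10) holds with $\sigma=1$. Thus Corollary 5.1(i) also holds for the relaxed methods that satisfy (10).

## 6 Conclusions

We determined how small the weights may become in projection gradient methods for the consistent MSSFP in Hilbert spaces. Under intermittent control, the critical lower bound has order $1/\log^2n$ for bounded step sizes, and it is a positive constant for the untruncated self-adaptive step size. The first criterion extends to growing windows with $\sup_nq_n\delta_n<\infty$ and to relaxed methods satisfying (10).

We did not try to minimize the number of sets in the counterexamples, and weaker conditions may suffice when $t$ is very small. When $\{q_n\delta_n\}$ is unbounded, we have shown only that (5) is sufficient.
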